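\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Zset}{\mathcal{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\defeq}{\triangleq}
\newcommand{\toprob}{\stackrel{p}{\to}}
\newcommand{\todist}{\stackrel{d}{\to}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Cross-validation with the Guarantee of a Test Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence interval computed from a test set is valid for every learning algorithm, at every sample size, and conditionally on the training data. The usual cross-validation interval is much narrower, but it has none of these three properties. For bounded losses, we construct an interval that has all three and, for stable algorithms, comes arbitrarily close to the asymptotic width of cross-validation. The model is trained on all but an arbitrarily small fraction of the data. The construction hides the original sample on a path of datasets, generated by swapping points according to their out-of-fold losses, and uses an exact formula for the law of its position on the path. Asymptotically, the swaps cost the learner information in a single direction, and we prove a matching lower bound. Without such a modification, the standard cross-validation test can, in the limit, reject exactly when its null hypothesis is true.
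\end{abstract}

\section{Introduction}\label{sec:intro}
There are two standard ways to attach a confidence interval (CI) to the test error of a prediction rule. One is to hold out a test set. The resulting CI needs no assumption on the learning algorithm and no asymptotics. It is also valid \emph{conditionally on the training data}, so it survives any decision based on those data, such as reporting a model only if its coefficients look plausible. Its drawback is that a narrow interval requires a large test set, which is then lost to training. The other way is cross-validation (CV). \citet{bayle2020} proved that, for stable algorithms, CV on $n$ points gives a CI as narrow as a test set of size $n$ would. Their guarantee is asymptotic and marginal over the training data, and it rests on stability, which cannot in general be verified from one sample \citep{kim2023}. They ask whether valid tests and intervals exist when stability fails.

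The difference between marginal and conditional validity is sharpest when two algorithms are compared. Test error depends on the training data, so the null hypothesis of no improvement is a random event. The size of a test is then naturally defined as its rejection probability \emph{given} that event, and this is what the experiments of \citep{bayle2020} estimate. A central limit theorem controls only the probability that the null is both true and rejected. We will see that the gap between the two can be as large as possible, even for a very stable algorithm. This raises the question of whether the guarantee of a test set is compatible with the precision of CV.

\paragraph{Our contributions}
We show that it is. In Sec.~\ref{sec:fail} we exhibit a uniformly stable comparison for which the conditional size of the CV test tends to one. In Sec.~\ref{sec:exact} we introduce the \emph{swap path}, derive the exact law of the position of the original sample on it, and invert that law. This gives a CI that is valid in finite samples, for every algorithm and data distribution, conditionally on the training sample (Thm.~\ref{thm:valid}). The target may be the test error of the single model that is deployed. The same construction gives a finite-sample marginal CI for the $k$-fold test error of \citep{bayle2020}, with no stability assumption. In Sec.~\ref{sec:stable} we prove that, under a condition weaker than $o(1/n)$ loss stability, the width can be brought arbitrarily close to that of the CV interval (Thm.~\ref{thm:width}). We then identify what the swaps cost the learner (Thm.~\ref{thm:tilt}) and show that this cost is necessary (Props.~\ref{prop:points} and~\ref{prop:rank}).

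\paragraph{Related work}
Limit theory for CV under stability is developed in \citep{bayle2020,austern2020} and surveyed in \citep{lei2025}. \citet{bayle2026} show that a comparison of two stable algorithms can be unstable, and \citet{nachum2025} and \citet{du2026} quantify how inaccurate CV can be for arbitrary learners. \citet{bates2024} show that CV need not track the error of the particular model that was fitted.

Several of our ideas come from other areas. Randomizing the information used for fitting, so that more is left for conditional inference, is the principle of data carving and randomized selective inference \citep{fithian2014,tian2018}. Our limit experiment is the Gaussian decomposition used in \citep{rasines2023,leiner2025}. Placing the data at a random position on a Markov chain that is run in both directions is due to \citet{besag1989}, and weighting paths by ratios of forward and backward transition densities is familiar from annealed importance sampling \citep{neal2001}. We handle nuisance parameters as in \citep{berger1994}. Like \citep{mhammedi2019,wu2024}, we use the fact that the difference between two similar losses is cheap to estimate. Sec.~\ref{sec:compare} compares our guarantees with the closest earlier ones.

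\paragraph{Notation}
All datapoints are i.i.d.\ draws from a distribution $P$ on $\Zset$, which may depend on $n$. We write $Pg$ for the mean of $g$ under $P$, $\Var_P(g)$ for its variance, and $\|g\|$ for its $L^2(P)$ norm. The standard normal distribution function is $\Phi$ and its $\alpha$-quantile is $q_\alpha$. For integers $x<x'$, the sum $\sum_{y=x'+1}^{x}$ means $-\sum_{y=x+1}^{x'}$. All functions are measurable, and randomized algorithms are treated conditionally on their seeds.

\section{Cross-validation Is Not Conditionally Valid}\label{sec:fail}
We use the setting of \citep{bayle2020}. The folds $B_1',\dots,B_k'$ partition $\{1,\dots,n\}$ into $k\ge2$ sets of equal size. The complement $B_j$ of $B_j'$ has size $m=n(1-1/k)$. The function $h_n(z,Z_B)$ is the loss at $z$ of the rule fitted to $Z_B$, or a difference of two such losses, and it need not be symmetric in the training points. The CV error and the $k$-fold test error are
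\[
\hat R_n\defeq\frac1n\sum_{j=1}^k\sum_{i\in B_j'}h_n(Z_i,Z_{B_j})
\qquad\text{and}\qquad
R_n\defeq\frac1k\sum_{j=1}^kPh_n(\cdot,Z_{B_j}).
\]
Let $\bar h_n(z)\defeq\E[h_n(z,Z_{1:m})]$ and $\sigma_n^2\defeq\Var_P(\bar h_n)$. Given a consistent estimate $\hat\sigma_n$, the CV interval is $\hat R_n\pm q_{1-\alpha/2}\hat\sigma_n/\sqrt n$, and the CV test rejects $H_0:R_n\ge0$ when $\hat R_n<q_\alpha\hat\sigma_n/\sqrt n$.

\begin{proposition}[Failure of conditional size]\label{prop:fail}
Let the datapoints be Bernoulli$(\mu)$, and compare a ridge-shrunk mean with a constant prediction:
\[
h_n(z,Z_B)=(z-\bar Z_B/2)^2-(z-3/4)^2,
\]
where $\bar Z_B$ is the mean of $Z_B$. Changing one training point changes $h_n$ by $O(1/n)$.
\begin{enumerate}
\item[(a)] For any number of folds and $\mu=\frac12+q_\alpha/(6\sqrt n)$, the CV test satisfies
\[
\P(H_0)\to\alpha,\qquad \P(\text{reject}\mid H_0)\to1,\qquad \P(\text{reject}\mid H_0^c)\to0 .
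\]
\item[(b)] Let $k=n$, and consider any tests based on $Z_{1:n}$ with $\P(\text{reject}\mid H_0)\le\alpha$ for every $\mu$ such that $\P(H_0)>0$. For each fixed $\mu\in(0,\frac12)$, $R_n$ converges in probability to a negative constant, yet $\limsup_n\P(\text{reject})\le\alpha$.
\end{enumerate}
\end{proposition}

The proof is in App.~\ref{app:fail}. Part (a) does not contradict the theorems of \citep{bayle2020}, which are marginal statements. Part (b) shows that a better statistic or variance estimate cannot in general repair the test. We therefore change the sample on which the model is fitted.

\section{An Exact Conditional Law for Cross-validation}\label{sec:exact}
From now on $h_n$ takes values in $[0,1]$. Any bounded loss or loss difference can be rescaled to this range. In addition to $Z_{1:n}$, we use a \emph{reserve} of $4M$ points and a \emph{comparison set} of $v$ points, with $v$ even. Both will be small relative to $n$.

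\subsection{The swap path}
\begin{definition}[Swap]\label{def:swap}
Let $S=(z_1,\dots,z_n)$ be a dataset, $j$ a fold, and $\epsilon\in\{-1,+1\}$. Put $g=h_n(\cdot,z_{B_j})$, and let $\hat r$ be the mean of $g(z_i)$ over $i\in B_j'$. An \emph{$\epsilon$-swap in fold $j$} has two steps.
\begin{enumerate}
\item Select a position $i\in B_j'$ with probability $\frac kn\{1-\frac\epsilon2(g(z_i)-\hat r)\}$.
\item Take two unused reserve points $z,z'$. Replace $z_i$ by $z$ with probability $\frac12\{1+\frac\epsilon2(g(z)-g(z'))\}$, and by $z'$ otherwise.
\end{enumerate}
\end{definition}

A $(+1)$-swap tends to exchange an easy point for a hard one, and a $(-1)$-swap does the opposite. Integrating out the discarded reserve point shows that the inserted point has density
\begin{equation}\label{eq:insert}
1+\tfrac\epsilon2(g-Pg)
\end{equation}
with respect to $P$, even though $Pg$ is unknown.

\begin{definition}[Swap path]\label{def:path}
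Fix $\omega>0$ and an integer $b\ge1$. For $-M<y\le M$, assign the fold $j(y)=1+(\lfloor y/b\rfloor\bmod k)$ to the edge between $y-1$ and $y$. Independently of the data, draw a \emph{hidden index} $X$ from
\[
\pi(x)\propto\exp\{-x^2/(2\omega^2n)\},\qquad x\in\{-M,\dots,M\},
\]
and set $S_X=Z_{1:n}$. For $y=X+1,\dots,M$, obtain $S_y$ from $S_{y-1}$ by a $(+1)$-swap in fold $j(y)$. For $y=X,\dots,-M+1$, obtain $S_{y-1}$ from $S_y$ by a $(-1)$-swap in fold $j(y)$. The \emph{path} $\Gamma$ consists of the datasets $S_{-M},\dots,S_M$ and the position $i_y$ swapped on each edge. It does not record $X$. The \emph{training sample} is $S_0$.
\end{definition}

Thus $S_0$ consists of $n$ real datapoints and differs from $Z_{1:n}$ in $O_p(\omega\sqrt n)$ positions. A swap in fold $j$ leaves the rule fitted without fold $j$ unchanged, so the whole path needs $O(1+M/b)$ fits.

The two ends of edge $y$ agree outside fold $j(y)$, so they give the same out-of-fold loss function $g_y$. Let $r_y\defeq Pg_y$ be its test error. Let $\ell_y^-$ and $\ell_y^+$ be the values of $g_y$ at position $i_y$ of $S_{y-1}$ and of $S_y$. Let $\hat r_y^-$ and $\hat r_y^+$ be the means of $g_y$ over fold $j(y)$ in these two datasets. For $r\in[-\frac12,\frac32]$ define
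\begin{equation}\label{eq:lambda}
\lambda_y(r)\defeq\log\frac{(2+\ell_y^+-\hat r_y^+)(2-\ell_y^-+r)}{(2-\ell_y^-+\hat r_y^-)(2+\ell_y^+-r)},
\end{equation}
and extend $\lambda_y$ continuously by constants outside this interval. The function $\lambda_y$ is observable, nondecreasing, and $3$-Lipschitz.

\begin{theorem}[Law of the hidden index]\label{thm:law}
Let $W(x)\defeq\exp\{\sum_{y=1}^x\lambda_y(r_y)\}$, and let $Q_x$ be the law of $\Gamma$ given $X=x$. For every $h_n$ and $P$, we have $dQ_x/dQ_0=W(x)$. Consequently,
\begin{equation}\label{eq:law}
\P(X=x\mid\Gamma)=\frac{\pi(x)W(x)}{\sum_{x'}\pi(x')W(x')} .
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:law}. The law \eqref{eq:law} involves $P$ only through the test errors $r_y$. To interpret it, note that $\lambda_y(r_y)$ is roughly proportional to $r_y-\hat r_y^-$. So $W$ rises where the validation error is too low and falls where it is too high. The original sample is therefore likely to sit where validation error and test error agree, and we know where it sits.

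\subsection{From the conditional law to confidence intervals}
Our target is $R_*\defeq Pg_*$, where $g_*:\Zset\to[0,1]$ is any loss function determined by $(\Gamma,X)$. The main example is the loss of a rule obtained from $S_0$ by any means, including tuning or manual inspection. That rule need not come from the algorithm behind $h_n$.

We use the comparison set $Z_1',\dots,Z_v'$ to express each $r_y$ in terms of $R_*$. Put $\Delta_y\defeq g_y-g_*$, and let $\hat\Delta_y$ be its mean over the comparison set. Let $\nu$ be the probability vector on the edges with $\nu_y\propto(n+y^2)^{-1}$, and let $I(x)$ be the set of edges between $0$ and $x$. For $\delta\in(0,1)$ and $L=\log(3/\delta)$, define
\begin{align*}
\hat V&\defeq\frac1v\sum_{l=1}^{v/2}\sum_y\nu_y\{\Delta_y(Z'_{2l})-\Delta_y(Z'_{2l-1})\}^2,
&\eta&\defeq2\sqrt{\hat VL/v}+6L/v,\\
\hat W_r(x)&\defeq\exp\Big\{\sum_{y=1}^x\lambda_y(r+\hat\Delta_y)\Big\},
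&E(x)&\defeq3\eta\Big(\sum_{y\in I(x)}\nu_y^{-1}\Big)^{1/2}.
\end{align*}
Here $\hat W_r$ estimates $W$ under the hypothesis $R_*=r$, and $E$ bounds the error of $\log\hat W_r$. With $w_r^\pm(x)\defeq\pi(x)\hat W_r(x)e^{\pm E(x)}$, the two tail probabilities of \eqref{eq:law} have the conservative versions
\[
p^+(r)\defeq\frac{\sum_{x\ge X}w^+_r(x)}{\sum_{x\ge X}w^+_r(x)+\sum_{x<X}w^-_r(x)},
\qquad
p^-(r)\defeq\frac{\sum_{x\le X}w^+_r(x)}{\sum_{x\le X}w^+_r(x)+\sum_{x>X}w^-_r(x)} .
\]
Dividing each term by $\hat W_r(X)$ shows that $p^+$ is nondecreasing and $p^-$ is nonincreasing. Hence
\begin{equation}\label{eq:ci}
C_\alpha\defeq\{r\in\R:\ p^+(r)>\alpha/2\ \text{ and }\ p^-(r)>\alpha/2\}
\end{equation}
is an interval. It can be found by bisection, with no further fits.

\begin{theorem}[Finite-sample conditional coverage]\label{thm:valid}
For every $h_n$, $P$, and $n$, and every choice of $M,b,v,\omega$,
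\[
\P(R_*\in C_\alpha\mid\Gamma)\ge1-\alpha-\delta
\qquad\text{and hence}\qquad
\P(R_*\in C_\alpha\mid S_0)\ge1-\alpha-\delta
\]
almost surely. Moreover, $\P(p^\pm(R_*)\le\alpha\mid\Gamma)\le\alpha+\delta$ for each sign.
\end{theorem}

The proof is in App.~\ref{app:valid}. For a rule fitted to $S_0$, this is the guarantee of a test set. In particular, the test that rejects $H_0:R_*\ge r$ when $p^-(r)\le\alpha$ satisfies $\P(\text{reject}\mid H_0)\le\alpha+\delta$, however rare $H_0$ is.

One may instead take $g_*=\frac1k\sum_jh_n(\cdot,Z_{B_j})$, built from the original sample. Then $R_*=R_n$, and Thm.~\ref{thm:valid} gives marginal finite-sample coverage of the $k$-fold test error of \citep{bayle2020} for every algorithm.

\section{Width and Cost under Stability}\label{sec:stable}
\subsection{The width of cross-validation}
Throughout this section $k$, $\omega$, $\alpha$, and $\delta$ are fixed, $M/\sqrt n\to\infty$, $M=o(n)$, and $b=o(\sqrt n)$. For example, $M\approx\sqrt n\log n$ and $b\approx\sqrt n/\log n$ require $O(\log^2n)$ fits. Write $u_n\defeq\bar h_n-P\bar h_n$. Our stability condition is
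\begin{equation}\label{eq:stab}
\tau_n^2\defeq\E\big[\Var_P\big(h_n(\cdot,Z_{1:m})-\bar h_n\big)\big]\to0 .
\end{equation}
This is the conditional variance convergence of \citep[Thm.~3]{bayle2020}, without the division by $\sigma_n^2$. By the Efron--Stein inequality, $\tau_n^2\le\frac m2\gamma_{loss}(h_n)$, where $\gamma_{loss}$ is the loss stability \citep[App.~E]{bayle2020}. So \eqref{eq:stab} holds whenever $\gamma_{loss}(h_n)=o(1/n)$.

We let the target be $g_*=H_n(\cdot,S_0)$ or $g_*=H_n(\cdot,Z_{1:n})$, for a $[0,1]$-valued function $H_n$ that satisfies, on i.i.d.\ data,
\begin{equation}\label{eq:target}
\Var_P\big(H_n(\cdot,Z_{1:n})-\bar h_n\big)\toprob0 .
\end{equation}
For the \emph{$k$-fold average} $H_n(z,Z_{1:n})=\frac1k\sum_jh_n(z,Z_{B_j})$, or for a single fold's rule, \eqref{eq:target} follows from \eqref{eq:stab}. It also holds for the rule refitted on all $n$ points if the loss of the algorithm converges in $L^2$ to a deterministic limit, at any rate.

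\begin{theorem}[Asymptotic form of the interval]\label{thm:width}
Assume \eqref{eq:stab} and \eqref{eq:target}, and suppose that either
\begin{enumerate}
\item[(a)] $\liminf_n v/n>0$, or
\item[(b)] $v\ge M$, $H_n$ is the $k$-fold average, and changing one training point changes $h_n$ by $O(1/n)$ uniformly.
\end{enumerate}
Let $G_n=n^{-1/2}\sum_{i=1}^nu_n(Z_i)$ and $\xi=X/\sqrt n$. Then the endpoints of $C_\alpha$ are
\[
R_*+\frac1{\sqrt n}\Big(G_n+\frac{\xi}{\omega^2}\pm q_{1-\alpha/2}\sqrt{\sigma_n^2+\omega^{-2}}+o_p(1)\Big).
\]
\end{theorem}

The proof is in App.~\ref{app:width}. The CV interval has endpoints $R_n+(G_n\pm q_{1-\alpha/2}\sigma_n+o_p(1))/\sqrt n$, which is the case $\omega=\infty$ of this formula. The constants $\delta$, $1/\omega$, and $\liminf v/n$ can be as small as we like. Suppose that $\liminf\sigma_n>0$. A diagonal argument then shows that, if $\delta$, $1/\omega$, and $v/n$ tend to zero slowly enough, $C_\alpha$ uses $o(n)$ additional points and its width is $1+o_p(1)$ times that of the CV interval. In case (b), the number of additional points need only grow faster than $\sqrt n$.

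\subsection{The effect of the swaps on training}
The training sample is not exactly i.i.d.\ from $P$. The next result describes its law.

\begin{theorem}[Law of the training sample]\label{thm:tilt}
Assume \eqref{eq:stab}. For $\xi\in\R$, let $P_\xi$ have density proportional to $\exp(-\xi u_n/\sqrt n)$ with respect to $P$. For every $K$, uniformly over $|x|\le K\sqrt n$, the law of $S_0$ given $X=x$ is within $o(1)$ in total variation of $(P_{x/\sqrt n})^n$. Consequently:
\begin{enumerate}
\item[(a)] Any event whose probability tends to one for $Z_{1:n}$ also has probability tending to one for $S_0$.
\item[(b)] Let $P$ be fixed, and let $\hat\theta(Z_{1:n})=\theta+\frac1n\sum_i\psi(Z_i)+o_p(n^{-1/2})$ be an estimator in $\R^d$, with $P\psi=0$, $P\psi\psi^\top=\Sigma$, and $P(u_n\psi)\to c$. Then
\[
\sqrt n\,(\hat\theta(S_0)-\theta)\todist\N(0,\ \Sigma+\omega^2cc^\top).
\]
\end{enumerate}
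\end{theorem}

The proof is in App.~\ref{app:tilt}. To compare with holding out, let $\sigma_n\to\sigma>0$. A hold-out interval as narrow as $C_\alpha$ needs a fraction $\sigma^2/(\sigma^2+\omega^{-2})$ of the data, which raises the covariance of $\hat\theta$ to $\Sigma+\omega^2\sigma^2\Sigma$. Our excess covariance $\omega^2cc^\top$ is never larger, because $cc^\top\preceq\sigma^2\Sigma$, and it has rank at most one.

For example, take $\omega\sigma=3$, so that $C_\alpha$ is about $5\%$ wider than the CV interval. A test set must then contain $90\%$ of the data. For maximum likelihood in a well-specified regular model with $d$ parameters, this raises the mean of the limiting excess log loss from $d/(2n)$ to $10d/(2n)$. The swaps raise it to at most $(d+9)/(2n)$.

\subsection{Both costs are necessary}
Our method withholds some points and perturbs the training sample. The next two results, proved in App.~\ref{app:lower}, show that any conditionally valid method has to do the same.

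\begin{proposition}[Number of withheld points]\label{prop:points}
Suppose a procedure takes $n+s$ points, $s\ge1$, and returns $n$ of them as a training sample $S$, a loss function $g_*$ determined by $S$, and an interval $C$. Suppose that $\P(Pg_*\in C\mid S)\ge1-\alpha$ for every $P$. Then, for every $P$ and every $u:\Zset\to[-1,1]$ with $Pu=0$,
\[
\P\big(\mathrm{length}(C)\ge|P(ug_*)|/(4s)\ \big|\ S\big)\ge1-3\alpha .
\]
\end{proposition}

If $\Var_P(g_*-u_n)\toprob0$, then $P(u_ng_*)=\sigma_n^2+o_p(1)$. When $\liminf\sigma_n>0$, a width of order $n^{-1/2}$ therefore forces $s=\Omega(\sqrt n)$. Thm.~\ref{thm:width}(b) achieves this width for any $s$ with $s/\sqrt n\to\infty$.

\begin{proposition}[Perturbation of the fit]\label{prop:rank}
Fix $P$ and bounded, centered functions $\psi:\Zset\to\R^d$ and $u:\Zset\to\R$, with $P\psi\psi^\top=\Sigma$, $P(u\psi)=c$, and $Pu^2=\sigma^2$. For $a\in\R^{d+1}$, let $P_{n,a}$ have density $1+n^{-1/2}a^\top(\psi,u)$ with respect to $P$. Consider a procedure that uses $n+o(n)$ points and returns an estimate $\hat\theta$, a loss function $g_*$ with $\Var_P(g_*-u)\toprob0$, and an interval $C$ with endpoints $\tilde R\pm q_{1-\alpha/2}\sqrt{A/n}+o_p(n^{-1/2})$. Assume that it is regular, meaning that under $P_{n,a}$
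\[
\sqrt n\,\big(\hat\theta-\theta-P_{n,a}\psi,\ \tilde R-P_{n,a}g_*\big)
\]
has a centered normal limit that does not depend on $a$. If $\P(Pg_*\in C\mid\hat\theta)\ge1-\alpha-o_p(1)$ under $P$, then the limiting covariance $\Sigma'$ of $\hat\theta$ satisfies
\[
(A-\sigma^2)(\Sigma'-\Sigma)\succeq cc^\top .
\]
\end{proposition}

The values $A=\sigma^2+\omega^{-2}$ and $\Sigma'=\Sigma+\omega^2cc^\top$ of Thms.~\ref{thm:width} and~\ref{thm:tilt} give equality. They do so for every $\omega$, and for all estimators at once.

\subsection{Comparison with prior work}\label{sec:compare}
The intervals of \citep{bayle2020,austern2020} need stability for their validity, whereas ours need it only for their width. For arbitrary learners, \citet{du2026} obtain asymptotic marginal coverage by widening the CV interval by a factor of order $\sqrt k$, and this widening is also paid when the learner is stable. Progressive validation \citep{blum1999}, the exact ordered-fold test of \citep{du2026}, and recursive PAC-Bayes bounds \citep{wu2024} hold in finite samples. Their guarantees are marginal, and they concern mixtures of rules fitted to initial segments of the data or randomized predictors.

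Data thinning and fission \citep{neufeld2024,leiner2025} give conditional guarantees, but their exact versions need a parametric model, and they pass altered observations to the learner. Black-box selective inference \citep{liu2022} conditions on a selection event whose probability is estimated by the bootstrap, and its justification is asymptotic. We know of no earlier interval that is valid given the training sample, for all algorithms and distributions, and whose width can be of smaller order than a hold-out interval based on the withheld points.

\section{Conclusion and Future Work}
For bounded losses, the finite-sample, assumption-free, conditional guarantee of a test set is compatible with the asymptotic width that CV has for stable algorithms. A test set withholds information about every aspect of the data distribution, but it is enough to withhold information about the mean of one function.

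The results have limits. The interval is randomized. Our analysis of its width is asymptotic, the constants in $E(x)$ are conservative, and we have not studied it empirically. Thm.~\ref{thm:width} matches the CV width only when $\sigma_n$ stays away from zero, which excludes comparisons of two algorithms with the same limit. That case, unbounded losses, and a sharper treatment of the differences $r_y-R_*$ remain open.

\appendix

\section{Proof of Prop.~\ref{prop:fail}: Failure of conditional size}\label{app:fail}
Let $\bar Z$ be the mean of $Z_{1:n}$ and put $a_j=\bar Z_{B_j}/2$. Then $h_n(z,Z_{B_j})=(a_j-\frac34)(a_j+\frac34-2z)$, and the $a_j$ have mean $\bar Z/2$. Therefore
\begin{equation}\label{eq:exR}
R_n=\Big(\frac{\bar Z}2-\frac34\Big)\Big(\frac{\bar Z}2+\frac34-2\mu\Big)+\frac1k\sum_{j=1}^k\Big(a_j-\frac{\bar Z}2\Big)^2 .
\end{equation}
The last term has expectation $O(1/n)$.

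\paragraph{Part (a)}
Write $\bar Z=\mu+N_n/(2\sqrt n)$, so that $N_n\todist\N(0,1)$. By \eqref{eq:exR},
\[
\sqrt nR_n=(q_\alpha-N_n)/8+o_p(1).
\]
We have $\bar h_n(z)-P\bar h_n=(\frac32-\mu)(z-\mu)$, so $\sigma_n\to\frac12$. The loss stability is $O(n^{-2})$, so the asymptotic linearity theorem \citep[Thm.~2]{bayle2020} gives $\sqrt n(\hat R_n-R_n)=N_n/2+o_p(1)$. Hence
\[
\sqrt n\hat R_n-q_\alpha\hat\sigma_n=3(N_n-q_\alpha)/8+o_p(1).
\]
Both $H_0$ and rejection thus coincide with $\{N_n<q_\alpha\}$, up to events of vanishing probability.

\paragraph{Part (b)}
Let $T=n\bar Z$. By sufficiency, $\phi_n(T)=\P(\text{reject}\mid T)$ does not depend on $\mu$. Set $\phi_n=0$ on the negative integers. For $k=n$, the last term of \eqref{eq:exR} lies in $[0,\frac1{16}(n-1)^{-2}]$.

Given $t\in\{0,\dots,n\}$, consider the parameter $\mu_t=(t/n+\frac32)/4$. Under $\mu_t$, the first term of \eqref{eq:exR} equals $(\bar Z/2-\frac34)(T-t)/(2n)$. This is nonnegative if $T\le t$ and at most $-1/(8n)$ otherwise. So $H_0=\{T\le t\}$ for $n\ge3$.

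Fix $\mu\in(0,\frac12)$ and let $|t-n\mu|\le n^{2/3}$. Then $\mu_t\to\mu'\defeq(2\mu+3)/8>\mu$. Under $\mu_t$,
\[
\frac{\P(T=t-l-1)}{\P(T=t-l)}=\frac{(t-l)(1-\mu_t)}{(n-t+l+1)\mu_t}.
\]
This ratio decreases in $l$, and for each fixed $l$ it tends to $\varrho=\mu(1-\mu')/((1-\mu)\mu')<1$. So the law of $t-T$ given $H_0$ converges in total variation to a geometric law, uniformly over these $t$. The size constraint gives
\[
\sum_{l\ge0}(1-\varrho)\varrho^l\phi_n(t-l)\le\alpha+o(1).
\]
Now average over $t\sim\mathrm{Bin}(n,\mu)$. A fixed shift changes this binomial law by $o(1)$ in total variation, so $\E_\mu[\phi_n(T)]\le\alpha+o(1)$. Finally, \eqref{eq:exR} gives $R_n\toprob(\frac\mu2-\frac34)(\frac34-\frac{3\mu}2)<0$. \qed

\section{Proof of Thm.~\ref{thm:law}: Law of the hidden index}\label{app:law}
Define a reference law $Q$ on paths as follows. Draw each $i_y$ independently and uniformly from fold $j(y)$. Draw $S_x\sim P^n$ for some index $x$. Then move outward from $x$, and on each edge $y$ replace position $i_y$ by a new draw from $P$.

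This law does not depend on $x$. Indeed, given the positions, the edges with $i_y=i$ cut $\{-M,\dots,M\}$ into segments on which coordinate $i$ is constant. Whatever $x$ is, the values on all segments of all coordinates are i.i.d.\ from $P$.

Under $Q_x$, the dataset $S_x$ also has law $P^n$. By Def.~\ref{def:swap} and \eqref{eq:insert}, the step across edge $y$ has the following density relative to the corresponding step of $Q$:
\begin{align*}
U_y&=\{1-\tfrac12(\ell_y^--\hat r_y^-)\}\{1+\tfrac12(\ell_y^+-r_y)\}&&\text{if }y>x,\\
D_y&=\{1+\tfrac12(\ell_y^+-\hat r_y^+)\}\{1-\tfrac12(\ell_y^--r_y)\}&&\text{if }y\le x.
\end{align*}
Both are positive functions of $\Gamma$ alone, because $g_y$ is the same at the two ends of the edge. Hence $dQ_x/dQ=\prod_{y\le x}D_y\prod_{y>x}U_y$. Since $D_y/U_y=e^{\lambda_y(r_y)}$, we obtain $dQ_x/dQ_0=W(x)$. Bayes' rule gives \eqref{eq:law}. \qed

\section{Proof of Thm.~\ref{thm:valid}: Finite-sample conditional coverage}\label{app:valid}
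Define
\begin{equation}\label{eq:V}
\varepsilon_y\defeq\hat\Delta_y-P\Delta_y,\qquad
\|\varepsilon\|_\nu^2\defeq\sum_y\nu_y\varepsilon_y^2,\qquad
V\defeq\sum_y\nu_y\Var_P(\Delta_y).
\end{equation}

\paragraph{Controlling the estimated differences}
Condition on $(\Gamma,X)$, which is independent of the comparison set. We use Bernstein's inequality in Hilbert space \citep[Thm.~3.4]{pinelis1994}: if $Y_1,\dots,Y_v$ are i.i.d.\ and centered, with norm at most $B$ and mean squared norm $V$, then the norm of their sum exceeds $t$ with probability at most $2\exp\{-t^2/(2vV+2Bt/3)\}$. Apply it in $\ell^2(\nu)$ to $Y_i=(\Delta_y(Z_i')-P\Delta_y)_y$, with $B=2$. With probability at least $1-2\delta/3$,
\[
\|\varepsilon\|_\nu\le\sqrt{2VL/v}+4L/(3v).
\]
Next, $\hat V$ is the average of $v/2$ i.i.d.\ variables $Y\in[0,2]$ with mean $V$. By convexity,
\[
\E[e^{-Y/2}]\le1-(1-e^{-1})V/2\le e^{-0.31V}.
\]
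By Markov's inequality, $0.155\,vV\le v\hat V/4+L$ with probability at least $1-\delta/3$, and in that case $V\le2\hat V+7L/v$. Since $\sqrt{14}+4/3<6$, we conclude that
\begin{equation}\label{eq:nuis}
\P(\|\varepsilon\|_\nu>\eta\mid\Gamma,X)\le\delta .
\end{equation}

\paragraph{Controlling the weights}
We have $R_*+\hat\Delta_y=r_y+\varepsilon_y$. The Lipschitz property of $\lambda_y$ and Cauchy--Schwarz give
\begin{equation}\label{eq:werr}
|\log\hat W_{R_*}(x)-\log W(x)|\le3\sum_{y\in I(x)}|\varepsilon_y|\le3\|\varepsilon\|_\nu\Big(\sum_{y\in I(x)}\nu_y^{-1}\Big)^{1/2}.
\end{equation}
On the event $\|\varepsilon\|_\nu\le\eta$, it follows that $w^-_{R_*}(x)\le\pi(x)W(x)\le w^+_{R_*}(x)$ for all $x$.

\paragraph{Combining the bounds}
Let $p_0^+$ and $p_0^-$ be the masses that the law \eqref{eq:law} gives to $\{x\ge X\}$ and $\{x\le X\}$. By Thm.~\ref{thm:law}, $\P(p_0^\pm\le t\mid\Gamma)\le t$ for all $t\in[0,1]$. On the event $\|\varepsilon\|_\nu\le\eta$, we have $p^\pm(R_*)\ge p_0^\pm$ for both signs. A union bound with \eqref{eq:nuis} proves the claims given $\Gamma$. The claim given $S_0$ follows because $S_0$ is a function of $\Gamma$. \qed

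\section{A Local Expansion along the Path}\label{app:local}
Condition \eqref{eq:stab} concerns i.i.d.\ data, but the datasets on the path were selected using the algorithm's own losses. The next lemma transfers stability to them and deduces the shape of $W$. From here on we drop the subscript $n$ from $u_n$, $\sigma_n$, and $G_n$.

\begin{lemma}[Local expansion]\label{lem:local}
In the setting of Sec.~\ref{sec:stable}, assume \eqref{eq:stab}, fix $K$, and let $x_n=O(\sqrt n)$. Under $Q_{x_n}$, uniformly over $x$ with $t=(x-x_n)/\sqrt n\in[-K,K]$,
\begin{align}
n^{-1/2}\textstyle\sum_{i=1}^nu(S_{x,i})&=G+\sigma^2t+o_p(1),\label{eq:drift}\\
\log\{W(x)/W(x_n)\}&=-tG-\sigma^2t^2/2+o_p(1),\label{eq:quad}\\
n^{-1/2}\textstyle\sum_{y=x_n+1}^x\lambda_y'(r_y)&=t+o_p(1),\label{eq:slope}\\
n^{-1/2}\textstyle\sum_{y=x_n+1}^x\Var_P(g_y-u)&=o_p(1).\label{eq:pathstab}
\end{align}
\end{lemma}

\begin{proof}
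Replacing $h_n$ by $1-h_n$ interchanges the two kinds of swap and changes the sign of $u$. So it suffices to treat $t\ge0$. Write $S^l=S_{x_n+l}$ for $0\le l\le l_0\defeq\lfloor K\sqrt n\rfloor$. Implied constants depend only on $k$ and $K$.

For a dataset $S$, let $P_j$ be the empirical measure of fold $j$. Let $f_j=g-Pg-u$, where $g$ is the loss of the rule fitted without fold $j$. Then $|f_j|\le2$. Define
\[
F(S)\defeq\sum_{j=1}^k\Big\{\sqrt n\,|P_jf_j|+\|f_j\|+P_j|f_j|+|P_ju|+|P_ju^2-\sigma^2|\Big\}.
\]
For i.i.d.\ data, fold $j$ is independent of $f_j$, and $Pf_j=0$. Therefore
\begin{equation}\label{eq:F0}
\E[F(Z_{1:n})]\le k\big(\sqrt k\,\tau_n+2\tau_n+2\sqrt{k/n}\big)\to0 .
\end{equation}
One swap changes $P_ju$ by at most $2k/n$. So, for all $j$ and $l\le l_0$,
\begin{equation}\label{eq:T}
|P_ju(S^l)|\le T/\sqrt n,\qquad T\defeq\sqrt n\max_j|P_ju(S^0)|+2kK=O_p(1).
\end{equation}

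\paragraph{Transferring stability to the path}
Consider the edge $y=x_n+l+1$, which leaves $S^l$. Put $j=j(y)$ and $e_y\defeq\hat r_y^--r_y$. Then $e_y=P_ju+P_jf_j$, evaluated at $S^l$. At $r=r_y$ the four factors in \eqref{eq:lambda} lie in $[1,3]$, and $|\hat r_y^+-\hat r_y^-|\le k/n$. Hence
\begin{equation}\label{eq:crude}
|\lambda_y(r_y)|\le2|e_y|+k/n
\qquad\text{and}\qquad
|e_y|\le\{T+F(S^l)\}/\sqrt n .
\end{equation}
Let $\Lambda_l=\log\{W(x_n)/W(x_n+l)\}$. By Thm.~\ref{thm:law}, $dQ_{x_n+l}/dQ_{x_n}=e^{-\Lambda_l}$. Under $Q_{x_n+l}$ the dataset $S^l$ has law $P^n$. Thus
\[
\E[F(S^l)e^{-\Lambda_l}]=\E[F(Z_{1:n})].
\]
Fix $B>0$. Let $\zeta$ be the first $l\le l_0$ with $\Lambda_l>B$, and let $\zeta=\infty$ if there is none. By the last display and \eqref{eq:F0},
\[
\E\Big[n^{-1/2}\sum_{l<\zeta\wedge l_0}F(S^l)\Big]\le Ke^B\,\E[F(Z_{1:n})]\to0 .
\]
Summing \eqref{eq:crude} now gives $\Lambda_{\zeta\wedge l_0}\le2KT+o_p(1)$. Hence
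\[
\limsup_n\P(\zeta\le l_0)\le\limsup_n\P(2KT>B-1),
\]
and the right side tends to zero as $B\to\infty$. It follows that
\begin{equation}\label{eq:Fpath}
n^{-1/2}\sum_{l<l_0}F(S^l)\toprob0 .
\end{equation}
Since $\Var_P(g_y-u)=\|f_j\|^2\le2F(S^l)$, this proves \eqref{eq:pathstab}.

\paragraph{The drift}
Put $g'=u+f_j$. Given the past, the value of $u$ at the inserted point has mean $\frac12P(g'u)$. Its value at the removed point has mean
\[
P_ju-\tfrac12\{P_j(g'u)-P_jg'\,P_ju\}.
\]
The difference of these two means is within $2F(S^l)$ of $\sigma^2$. The increments of $\sum_iu(S^l_i)$ are bounded, so by Doob's inequality their martingale part is $O_p(n^{1/4})$, uniformly in $l\le l_0$. Together with \eqref{eq:Fpath}, this proves \eqref{eq:drift}.

\paragraph{The weights}
Define
\[
c_y\defeq\frac1{2+\ell_y^+-r_y}+\frac1{2-\ell_y^-+\hat r_y^-}\in[0,2].
\]
By \eqref{eq:insert} and step 1 of Def.~\ref{def:swap}, each of the two terms has mean exactly $\frac12$ given the past. Taylor expansion of \eqref{eq:lambda} gives
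\[
\lambda_y(r_y)=-c_ye_y+O(e_y^2+1/n)
\qquad\text{and}\qquad
\lambda_y'(r_y)=c_y+O(|e_y|).
\]
The second relation, \eqref{eq:crude}, \eqref{eq:Fpath}, and Doob's inequality for $\sum(c_y-1)$ prove \eqref{eq:slope}. The first relation, \eqref{eq:T}, and $|P_jf_j|\le\min\{2,F(S^l)/\sqrt n\}$ give
\[
\lambda_y(r_y)=-c_yP_{j}u(S^l)+O\big((T^2+1)/n+F(S^l)/\sqrt n\big).
\]
By \eqref{eq:Fpath}, the error terms sum to $o_p(1)$. Given $S^0$, the sum $\sum(c_y-1)P_{j}u(S^l)$ is a martingale with increments at most $T/\sqrt n$, so it is uniformly $O_p(n^{-1/4})$. Thus
\[
\log\{W(x)/W(x_n)\}=-\sum_{l<x-x_n}P_{j(x_n+l+1)}u(S^l)+o_p(1).
\]
Any $kb$ consecutive edges visit each fold $b$ times, and along them each $P_ju$ varies by $O(b/n)$. Replacing each fold mean in the last sum by the overall mean $\frac1n\sum_iu(S^l_i)$ therefore changes the sum by $O((1+T)b/\sqrt n)=o_p(1)$. This bound includes the final incomplete group of edges. Substituting \eqref{eq:drift} and summing over $l$ proves \eqref{eq:quad}.
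\end{proof}

The lemma holds along every sequence $x_n=O(\sqrt n)$, and $X/\sqrt n$ is tight. So it also holds unconditionally, with $X$ in place of $x_n$.

\section{Proof of Thm.~\ref{thm:tilt}: Law of the training sample}\label{app:tilt}
Let $x_n=O(\sqrt n)$, and put $\xi=x_n/\sqrt n$ and $G^0=n^{-1/2}\sum_iu(S_{0,i})$. Taking $x=0$ in \eqref{eq:drift} and \eqref{eq:quad} shows that, under $Q_{x_n}$,
\[
\log W(x_n)=-\xi G+\sigma^2\xi^2/2+o_p(1)=-\xi G^0-\sigma^2\xi^2/2+o_p(1).
\]
Let $\rho=d(P_\xi)^n/dP^n$. Since $u$ is bounded and centered,
\[
\log\rho(S_0)=-\xi G^0-\sigma^2\xi^2/2+o(1).
\]
Define $dQ'=\rho(S_0)\,dQ_0$. Under $Q_0$ we have $S_0\sim P^n$, so $Q'$ is a probability measure under which $S_0\sim(P_\xi)^n$. By Thm.~\ref{thm:law}, $dQ'/dQ_{x_n}=\rho(S_0)/W(x_n)$, which tends to one in $Q_{x_n}$-probability. The total variation distance between $Q'$ and $Q_{x_n}$ is the $Q_{x_n}$-mean of $(1-dQ'/dQ_{x_n})_+$, so it tends to zero. The sequence $x_n$ was arbitrary, which gives the stated uniformity.

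For bounded $\xi$, the second moment of $\rho$ under $P^n$ is bounded. So $(P_\xi)^n$ is contiguous to $P^n$, and (a) follows from the tightness of $X/\sqrt n$. For (b), Le Cam's third lemma \citep[Ex.~6.7]{vdv1998} shows that $\sqrt n(\hat\theta-\theta)\todist\N(-\xi c,\Sigma)$ under $(P_{\xi_n})^n$ whenever $\xi_n\to\xi$. Mixing over $X/\sqrt n\todist\N(0,\omega^2)$ gives the claim. \qed

\section{Proof of Thm.~\ref{thm:width}: Asymptotic form of the interval}\label{app:width}
\paragraph{Controlling the comparison error}
We first show that $nV/v\toprob0$, with $V$ as in \eqref{eq:V}. We have
\[
V\le2\sum_y\nu_y\Var_P(g_y-u)+2\Var_P(g_*-u).
\]
In case (a), the last term is $o_p(1)$ by \eqref{eq:target} and Thm.~\ref{thm:tilt}(a). Since $\max_y\nu_y=O(n^{-1/2})$, the edges with $|y|\le K\sqrt n$ contribute $o_p(1)$ by \eqref{eq:pathstab}. The other edges have total $\nu$-mass $O(1/K)$. Letting $K\to\infty$ gives $V\toprob0$, which suffices.

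In case (b), $\tau_n=O(n^{-1/2})$, and every dataset on the path differs from $Z_{1:n}$ in at most $2M$ positions. Hence $V=O_p(M^2/n^2)$, and $nV/v=O_p(M/n)=o_p(1)$.

Given $(\Gamma,X)$, the means of $\hat V$ and $\|\varepsilon\|_\nu^2$ are $V$ and $V/v$. In both cases $v/\sqrt n\to\infty$, so
\begin{equation}\label{eq:small}
\beta_n\defeq\sqrt n\,(\eta+\|\varepsilon\|_\nu)\toprob0 .
\end{equation}
Write $t=x/\sqrt n$. Since $\sum_y(n+y^2)^{-1}\le5/\sqrt n$,
\begin{equation}\label{eq:chi}
3\Big(\sum_{y\in I(x)}\nu_y^{-1}\Big)^{1/2}\le\sqrt n\,\chi(t),\qquad\chi(t)\defeq7\sqrt{|t|(1+t^2)} .
\end{equation}

\paragraph{The central part of the path}
Fix $a\in\R$ and let $r=R_*+a/\sqrt n$, so that $r+\hat\Delta_y=r_y+a/\sqrt n+\varepsilon_y$. The second derivative of $\lambda_y$ is bounded on $(-\frac12,\frac32)$. By \eqref{eq:slope}, \eqref{eq:small}, \eqref{eq:chi}, and the argument for \eqref{eq:werr},
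\[
\log\hat W_r(x)\pm E(x)=\log W(x)+at+o_p(1)
\]
uniformly over $|t|\le K$. Put $A=\sigma^2+\omega^{-2}$ and $N=G+\xi/\omega^2$. We now apply \eqref{eq:quad}. Up to additive terms that depend neither on $x$ nor on the sign,
\begin{align}
\log w_r^\pm(x)&=-\frac{t^2}{2\omega^2}-(t-\xi)G-\frac{\sigma^2}2(t-\xi)^2+at+o_p(1)\nonumber\\
&=-\frac A2\Big(t-\xi-\frac{a-N}{A}\Big)^2+o_p(1),\label{eq:gauss}
\end{align}
uniformly over $|t|\le K$.

\paragraph{The ends of the path}
Far from $X$ the algorithm may behave arbitrarily, so here we use the exact law instead of stability. Let $\kappa(t)=3|at|+\chi(t)$. On the event $\beta_n\le1$, for all $x$,
\[
e^{-\kappa(t)}\le\frac{w_r^\pm(x)}{\pi(x)W(x)}\le e^{\kappa(t)} .
\]
On that event, \eqref{eq:law} and Jensen's inequality give
\[
\frac{\sum_{|x|>K\sqrt n}w_r^+(x)}{\sum_xw_r^-(x)}
\le\E\big[e^{\kappa(\xi)}\ind{|\xi|>K}\ \big|\ \Gamma\big]\ \exp\big(\E[\kappa(\xi)\mid\Gamma]\big).
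\]
The law of $\xi$ has Gaussian tails uniformly in $n$, and $\kappa(t)=O(1+|t|^{3/2})$. So the second factor is $O_p(1)$, and the mean of the first factor tends to zero as $K\to\infty$, uniformly in $n$.

\paragraph{Locating the endpoints}
The variables $\xi$ and $N$ are tight, and $\omega^{-2}\le A\le1+\omega^{-2}$. Approximate the sums in $p^\pm$ by integrals using \eqref{eq:gauss}, and then let $K\to\infty$ using the last bound. For each fixed $a$, this gives
\[
p^\pm(R_*+a/\sqrt n)=\Phi\big(\pm(a-N)/\sqrt A\big)+o_p(1).
\]
Both sides are monotone in $a$, and the leading term on the right is Lipschitz in $a$. So the approximation is uniform over $a$ in compact sets. Since $\Phi$ is strictly increasing and $p^\pm$ are monotone on all of $\R$, the endpoints of \eqref{eq:ci} correspond to $a=N\pm q_{1-\alpha/2}\sqrt A+o_p(1)$. \qed

\section{Proofs of Props.~\ref{prop:points} and~\ref{prop:rank}: Lower bounds}\label{app:lower}
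\paragraph{Number of withheld points}
Let $t=1/(4s)$, and let $P'$ have density $1+tu$ with respect to $P$. The likelihood ratio of the whole experiment is $\prod_{z\in S}(1+tu(z))$ times $\rho$, where $\rho$ is the same product over the $s$ other points. The first factor is a function of $S$. So, conditionally on $S$, the likelihood ratio is
\[
\frac{\rho}{\E[\rho\mid S]}\ge\Big(\frac{1-t}{1+t}\Big)^s\ge1-2ts=\frac12 .
\]
Conditional validity under $P'$ therefore implies that $\P(P'g_*\notin C\mid S)\le2\alpha$ under $P$. With conditional probability at least $1-3\alpha$, the interval then contains both $Pg_*$ and $P'g_*=Pg_*+tP(ug_*)$. \qed

\paragraph{Perturbation of the fit}
Let $(Y,N)\in\R^d\times\R$ have the normal limit law. Test the coverage inequality against bounded, continuous, nonnegative functions of $\sqrt n(\hat\theta-\theta)$. The portmanteau theorem gives
\[
\P\big(|N|\le q_{1-\alpha/2}\sqrt A\ \big|\ Y\big)\ge1-\alpha\quad\text{almost surely}.
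\]
The conditional mean $\E[N\mid Y]$ is linear in $Y$. If it were not zero, it would be unbounded, contradicting this inequality. So $Y$ and $N$ are independent, and the same inequality gives $\Var(N)\le A$.

By Cauchy--Schwarz and contiguity, $\sqrt n(P_{n,a}-P)(g_*-u)\toprob0$ under $P_{n,a}$. Since $P$ is fixed, $(\hat\theta-\theta,\tilde R-Pg_*)$ is a statistic, and it is therefore a regular estimator of the mean of $(\psi,u)$ along the $P_{n,a}$. The convolution theorem \citep[Thm.~25.20]{vdv1998} states that the limiting covariance of a regular estimator dominates the covariance of the efficient influence function, which here is $(\psi,u)$. Hence
\[
\begin{pmatrix}\Sigma'-\Sigma&-c\\-c^\top&A-\sigma^2\end{pmatrix}\succeq0 ,
\]
which implies $(A-\sigma^2)(\Sigma'-\Sigma)\succeq cc^\top$. \qed

\end{document}
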